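# Why do the common estimators for parallel cluster randomized trials with a baseline period converge to weighted average treatment effects? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a parallel cluster randomized trial with a baseline period (PB-CRT), the choice of analysis can change the estimand when cluster sizes are informative. Lee and Li (2024) found the probability limits of eight treatment effect estimators by writing the estimators in closed form. In this work, we obtain all eight limits from one short argument. Each trial arm has its own normal equation, and randomization gives the baseline data the same limiting contribution to both. Subtracting the two equations gives the theorem. The cluster weights come from multiplying the working correlation matrix by two indicator vectors, so we compute neither its inverse nor the solution of the full normal equations. The proof needs only first moments and also covers estimated intracluster correlations.

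## 1. Introduction

Cluster randomized trials (CRTs) assign treatment to whole groups of participants. Their treatment effects can be averaged over participants, giving the participant-average treatment effect (pATE), or over clusters, giving the cluster-average treatment effect (cATE) (Kahan et al., 2023). The two can differ when effects depend on cluster size, a situation known as informative cluster size (ICS). Inverse cluster size weights are the usual way to target the cATE (Williamson et al., 2003). However, X. Wang et al. (2022) showed that, in a single-period trial, combining these weights with an exchangeable working correlation can miss both estimands.

A baseline period makes further analyses available (Hooper et al., 2018). Lee and Li (2024) determined the probability limits of the following estimators in a PB-CRT, where "w" denotes inverse cluster-period size weighting:

i. Independence estimating equation (IEE, IEEw);
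ii. Fixed-effects model (FE, FEw);
iii. Exchangeable mixed-effects model (EME, EMEw);
iv. Nested-exchangeable mixed-effects model (NEME, NEMEw).

Their Table 1, which lists these limits, is the theorem we prove. Their derivation treats the first four estimators separately. For the other four, it finds every entry of the inverse covariance matrix and expresses the estimator as a ratio of cubic polynomials in sample sums before taking limits.

Lee et al. (2025) carried this line of work over to crossover trials. General M-estimation theory has been applied to mixed-effects models in stepped-wedge trials (B. Wang et al., 2024) and to fixed-effects models in longitudinal trials, including PB-CRTs (Lee & Li, 2026). These two papers also establish asymptotic normality. Their results for misspecified models assume non-informative enrollment, and so do not give the size-dependent limits considered here.

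Our goal is a proof that never solves for the full vector of coefficients. Its ingredients are familiar. Reading an estimand from limiting normal equations is standard in randomized trials (Yang & Tsiatis, 2001; B. Wang et al., 2021, 2024). So are the elimination of fixed effects by centering (Mundlak, 1978) and the reduction to cluster-period means (Hussey & Hughes, 2007; Li et al., 2022). Our contribution is to combine them so that one subtraction yields all eight limits under ICS.

We define the estimands in Section 2 and the estimators in Section 3. We state the theorem in Section 4, deduce the inconsistency of the mixed-effects estimators in Section 5, and close with a discussion (Section 6). The entire proof of the eight limits is in the Appendix (A.1).

## 2. Potential outcomes & Estimands

Consider $I$ clusters observed in a baseline period $j=0$ and a follow-up period $j=1$, with $K_{ij}\ge1$ participants in period $j$ of cluster $i$. When $K_{i0}=K_{i1}$, we write $K_i$ for the common value. Clusters in arm $S_i=1$ are treated during follow-up, and clusters in arm $S_i=0$ are never treated.

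Let $\bar Y_{i0}$ be the mean baseline outcome of cluster $i$. Let $\bar Y_{i1}(s)$ be the mean of its follow-up potential outcomes $Y_{i1k}(s)$, which are observed when $S_i=s$. The effect in cluster $i$ is

$$\Delta_i=\bar Y_{i1}(1)-\bar Y_{i1}(0)=\frac1{K_{i1}}\sum_{k=1}^{K_{i1}}[Y_{i1k}(1)-Y_{i1k}(0)],$$

and the two estimands, whenever they exist, are

$$pATE=\frac{E[K_{i1}\Delta_i]}{E[K_{i1}]},\qquad cATE=E[\Delta_i].$$

Let $n_{ij}$ denote the total weight of a cluster-period cell: $n_{ij}=K_{ij}$ in an unweighted analysis and $n_{ij}=1$ in a weighted analysis. We assume:

a. **Sampling.** The clusters, with their sizes and potential outcomes, are independent and identically distributed.

b. **Randomization.** The assignment places $I/2$ clusters in each arm, independently of all sizes and potential outcomes.

c. **First moments.** The variables $n_{i0}$, $n_{i1}$, $n_{i0}\bar Y_{i0}$ and $n_{i1}\bar Y_{i1}(s)$, $s=0,1$, are integrable.

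This is the framework of Lee and Li (2024), with the moment condition for the law of large numbers made explicit. Sizes and outcomes may be arbitrarily dependent, and none of the models below needs to be correct.

We say there is "no ICS" when $E[\Delta_i\mid K_{i0},K_{i1}]$ is constant. This covers constant sizes, homogeneous effects, and effects independent of the pair of sizes.

## 3. Analytic Models

The models share a baseline mean $\mu$, a period effect $\Phi_1$ and a treatment effect $\delta$. We replace $(\Phi_1,\delta)$ by the two follow-up means $m_s=\mu+\Phi_1+s\delta$, so that

$$\hat\delta=\hat m_1-\hat m_0 .$$

Stack the outcomes of cluster $i$ in a vector $Y_i$. Let $z_{i0}$ and $z_{i1}$ be the indicator vectors of the two periods, and let $\mathbf 1=z_{i0}+z_{i1}$. Each estimator minimizes

*Equation 3.1*

$$\sum_{i=1}^I r_i'M_ir_i,\qquad r_i=Y_i-\mu z_{i0}-m_{S_i}z_{i1},$$

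for a symmetric matrix $M_i$, specified below.

### 3.1 IEE model

The IEE and IEEw estimators are ordinary and weighted least squares. Thus $M_i=D_i$, the diagonal matrix with entry $n_{ij}/K_{ij}$ for each participant in period $j$.

### 3.2 Fixed-effects model

The FE and FEw estimators add a free intercept $\alpha_i$ for each cluster. These intercepts absorb $\mu$, so we fix $\hat\mu=0$. Minimizing $(r_i-\alpha_i\mathbf 1)'D_i(r_i-\alpha_i\mathbf 1)$ over $\alpha_i$ leaves Equation 3.1 with

$$M_i=D_i-\frac{D_i\mathbf 1\mathbf 1'D_i}{n_{i0}+n_{i1}}.$$

### 3.3 Mixed-effects models

The NEME estimator is generalized least squares, with $M_i=R_i^{-1}$ and

$$R_i=(1-\rho_{wp})\,\mathrm{Id}+(\rho_{wp}-\rho_{bp})(z_{i0}z_{i0}'+z_{i1}z_{i1}')+\rho_{bp}\mathbf 1\mathbf 1'.$$

Here $0\le\rho_{bp}\le\rho_{wp}<1$ are the between-period and within-period intracluster correlations (ICCs), so $R_i$ is positive definite. The EME estimator is the case $\rho_{wp}=\rho_{bp}=\rho$. Following Lee and Li (2024), the EMEw and NEMEw estimators are defined when $K_{i0}=K_{i1}=K_i$, and use $M_i=R_i^{-1}/K_i$.

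## 4. Convergence of the estimators

**Theorem (Lee & Li, 2024).** *Under assumptions (a)–(c), as $I\to\infty$, each of the eight estimators satisfies*

*Equation 4.1*

$$\hat\delta\xrightarrow{P}\frac{E[A_i\Delta_i]}{E[A_i]},$$

*where $A_i=z_{i1}'M_iz_{i1}$ is given, up to a constant factor, in Table 1.*

The proof is in the Appendix (A.1). The ICCs may be replaced by estimates that converge in probability, in which case the weights are evaluated at the limits (A.2).

Table 1. Cluster weights in Equation 4.1, and conditions sufficient for each estimand. (\* Displayed for $K_{i0}=K_{i1}=K_i$.)

| Method | $A_i\propto$ | Limit is the pATE | Limit is the cATE |
|---|---|---|---|
| IEE | $K_{i1}$ | Always | No ICS |
| IEEw | $1$ | No ICS | Always |
| FE | $\dfrac{K_{i0}K_{i1}}{K_{i0}+K_{i1}}$ | $K_{i0}=K_{i1}$, or no ICS | No ICS |
| FEw | $1$ | No ICS | Always |
| EME\* | $K_i\dfrac{1+(K_i-1)\rho}{1+(2K_i-1)\rho}$ | $\rho\in\{0,1\}$, or no ICS | No ICS |
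| EMEw\* | $\dfrac{1+(K_i-1)\rho}{1+(2K_i-1)\rho}$ | No ICS | $\rho\in\{0,1\}$, or no ICS |
| NEME\* | $K_i\dfrac{1+(K_i-1)\rho_{wp}}{(1+(K_i-1)\rho_{wp})^2-K_i^2\rho_{bp}^2}$ | $\rho_{wp}=\rho_{bp}=0$, or no ICS | No ICS |
| NEMEw\* | $\dfrac{1+(K_i-1)\rho_{wp}}{(1+(K_i-1)\rho_{wp})^2-K_i^2\rho_{bp}^2}$ | No ICS | $\rho_{wp}=\rho_{bp}=0$, or no ICS |

The last two columns follow directly from Equation 4.1. The limit is the pATE if $A_i\propto K_{i1}$ and the cATE if $A_i\propto1$. With no ICS, every average of $\Delta_i$ whose weights depend only on the sizes has the same value.

### 4.1 Independence and fixed-effects models

The IEEw and FEw estimators are also exactly unbiased for the cATE. If randomization is replaced by parallel trends, the FEw estimator is unbiased and consistent for the cluster-average treatment effect on the treated. These further results of Lee and Li (2024) follow from the same normal equation (A.3).

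### 4.2 Mixed-effects models

At $\rho=1$ the exchangeable correlation matrix is singular. The corresponding entries of Table 1 refer to the continuous extension of the rescaled criterion, which is the fixed-effects criterion. They also hold when an estimated ICC converges to 1 (A.2).

For the EME and NEME estimators, the proof does not need $K_{i0}=K_{i1}$. The weight for unequal sizes is given in Equation A.2.

## 5. Evaluation of the mixed-effects estimators

We now confirm that the mixed-effects estimators can miss their intended estimands. When $K_{i0}=K_{i1}$, partial fractions give $A_i\propto n_{i1}g(K_i)$ in all four cases, where

*Equation 5.1*

$$g(K)=\frac1{1-\rho_{wp}+K(\rho_{wp}-\rho_{bp})}+\frac1{1-\rho_{wp}+K(\rho_{wp}+\rho_{bp})}.$$

Write $E^*[X]=E[n_{i1}X]/E[n_{i1}]$, so that $E^*[\Delta_i]$ is the pATE in an unweighted analysis and the cATE in a weighted one. By Equation 4.1,

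$$\hat\delta-E^*[\Delta_i]\xrightarrow{P}\frac{\mathrm{Cov}^*\big(g(K_i),\,E[\Delta_i\mid K_i]\big)}{E^*[g(K_i)]}.$$

If $\rho_{wp}>0$, then $g$ is strictly decreasing. The covariance is therefore nonzero whenever $K_i$ is nonconstant and $E[\Delta_i\mid K_i]$ is strictly monotone, and the estimator is then inconsistent.

Equation 5.1 also accounts for the contrast that Lee and Li (2024) observed between the two models. In the exchangeable model, the first fraction is constant and at least as large as the second, so $g$ varies by a factor of at most two. When $\rho_{bp}<\rho_{wp}$, both fractions tend to zero as $K$ grows, and no such bound holds.

## 6. Discussion

The proof avoids both long computations in the original derivation. First, the normal equation of an arm involves $R_i^{-1}$ only through the vector $R_i^{-1}z_{i1}$, which is found in one line. Second, the fitted baseline mean enters both arms in the same way in the limit. We need to know that it converges, but we never need its value.

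### 6.1 Conclusions

All eight estimators converge to an average of cluster effects with weights $z_{i1}'M_iz_{i1}$. For fixed ICCs, the proof uses only elementary linear algebra, the weak law of large numbers and the continuous mapping theorem. Like the original theorem, it concerns point estimation and does not address variance estimation or efficiency.

## A Appendix

### A.1 Complete derivation of the eight limits

We omit the index $i$ when discussing a single cluster.

**Step 1: the weights.** We claim that, for every vector $y$ with period means $\bar y_0$ and $\bar y_1$,

*Equation A.1*

$$z_1'My=A\bar y_1-B\bar y_0,$$

where $A>0$ and $B\ge0$ are functions of the sizes. Taking $y=z_1$ identifies $A$ with $z_1'Mz_1$.

*IEE and IEEw.* Since $z_j'Dy=n_j\bar y_j$, we have $A=n_1$ and $B=0$.

*FE and FEw.* Here

$$z_1'My=n_1\bar y_1-n_1\frac{n_0\bar y_0+n_1\bar y_1}{n_0+n_1},\qquad\text{so}\qquad A=B=\frac{n_0n_1}{n_0+n_1}.$$

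*Mixed-effects models.* Put $p_j=1+(K_j-1)\rho_{wp}$, $q_j=K_j\rho_{bp}$ and $d=p_0p_1-q_0q_1$. Since $p_j-q_j\ge1-\rho_{wp}$, we have $d\ge(1-\rho_{wp})\max(p_0,p_1)>0$. Summing the columns of $R$ within each period gives

$$Rz_1=p_1z_1+q_1z_0,\qquad Rz_0=p_0z_0+q_0z_1.$$

Hence $R(p_0z_1-q_1z_0)=dz_1$, that is, $R^{-1}z_1=(p_0z_1-q_1z_0)/d$. This gives

*Equation A.2*

$$A=\frac{K_1p_0}{d},\qquad B=\frac{K_0q_1}{d},$$

with both divided by $K$ in a weighted analysis. For equal sizes $d=p^2-q^2$, which in the exchangeable model factors as $(1-\rho)(1+(2K-1)\rho)$. We have now obtained all eight weights in Table 1.

In every case, $A$ and $B$ are at most a constant times $n_1$ and $n_0$, respectively. The constant is $1/(1-\rho_{wp})$ for the mixed-effects models and 1 otherwise. Interchanging the periods gives the same bounds for $z_0'My$. By (c), all the quantities averaged below are therefore integrable. By (a) and (b), each arm is an independent and identically distributed sample from the same population, so the law of large numbers applies within each arm.

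**Step 2: $\hat\mu$ converges.** In the fixed-effects models, $\hat\mu=0$. In the other models $M$ is positive definite. The normal equations of Equation 3.1, divided by $I/2$, form a linear system in $(\mu,m_0,m_1)$ whose matrix and right-hand side converge in probability. The limiting matrix has the quadratic form

$$\sum_{s=0}^1E\big[(\mu z_0+m_sz_1)'M(\mu z_0+m_sz_1)\big],$$

which is positive unless $\mu=m_0=m_1=0$. That matrix is therefore invertible, and $\hat\mu$ converges in probability to some constant $\mu^*$.

**Step 3: subtract the two arms.** The normal equation for $m_s$ is $\sum_{i:S_i=s}z_{i1}'M_ir_i=0$. By Equation A.1, it reads

*Equation A.3*

$$\sum_{i:S_i=s}\Big\{A_i\big(\bar Y_{i1}(s)-\hat m_s\big)-B_i\big(\bar Y_{i0}-\hat\mu\big)\Big\}=0.$$

Dividing by $I/2$ and applying the law of large numbers gives

$$\hat m_s\xrightarrow{P}\frac{E[A_i\bar Y_{i1}(s)]}{E[A_i]}-\frac{E[B_i(\bar Y_{i0}-\mu^*)]}{E[A_i]}.$$

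The second term does not depend on $s$. Therefore

$$\hat\delta=\hat m_1-\hat m_0\xrightarrow{P}\frac{E[A_i\Delta_i]}{E[A_i]}.\qquad\blacksquare$$

### A.2 Estimated ICCs and the endpoint $\rho=1$

**Estimated ICCs.** Suppose the estimates $\hat\eta=(\hat\rho_{wp},\hat\rho_{bp})$ converge in probability to $\eta$, with both in the parameter set of Section 3.3. Only the uses of the law of large numbers need further justification. We give the standard argument (Newey & McFadden, 1994, Lemma 4.3).

Each averaged quantity $f_i(t)$ is continuous in the ICC vector $t$. By Step 1, it is dominated near $\eta$ by an integrable variable. Dominated convergence then gives $E[h_{i,\varepsilon}]\to0$ as $\varepsilon\to0$, where

$$h_{i,\varepsilon}=\sup_{\|t-\eta\|\le\varepsilon}|f_i(t)-f_i(\eta)|$$

and $t$ ranges over the parameter set. With probability tending to one, the arm averages of $f_i(\hat\eta)$ and $f_i(\eta)$ differ by at most the arm average of $h_{i,\varepsilon}$. By Markov's inequality, their difference tends to zero in probability. Steps 2 and 3 are thus unchanged.

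**The endpoint.** In the EME model, multiply $M$ by $1-\rho$, which does not change the estimator. The result is

$$M=\mathrm{Id}-\rho c\,\mathbf 1\mathbf 1',\qquad c=\frac1{1+(K_0+K_1-1)\rho},$$

as multiplication by $R$ confirms. At $\rho=1$ this is the FE matrix, so that case is covered by A.1.

Now suppose $\hat\rho<1$ and $\hat\rho\xrightarrow{P}1$. Both $c$ and the entries of $Mz_j$ are continuous and bounded in absolute value by 1 on $0\le\rho\le1$, so the averages converge as above. Only Step 2 needs a change. Since $M\mathbf 1=(1-\rho)c\mathbf 1$, the sum of the three normal equations, divided by $1-\hat\rho$, is

$$\sum_i c_i\mathbf 1'r_i=0.$$

Use this in place of the equation for $\mu$. In the limiting homogeneous system, the two arm equations force $m_0=m_1=\mu$, because $A=B>0$. The new equation then forces $\mu=0$. The limiting matrix is invertible, so $\hat\mu$ converges and Step 3 applies. For EMEw, divide each cluster's contribution by $K_i$ throughout. $\blacksquare$

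### A.3 Unbiasedness of the IEEw and FEw estimators

For IEEw, we have $A_i=1$ and $B_i=0$, so Equation A.3 makes $\hat m_s$ the arm average of $\bar Y_{i1}(s)$. For FEw, we have $A_i=B_i=1/2$ and $\hat\mu=0$, so $\hat m_s$ is the arm average of $\bar Y_{i1}(s)-\bar Y_{i0}$. In both cases, randomization gives $E[\hat\delta]=E[\Delta_i]=cATE$.

Without randomization, suppose that arm $s$ is an independent and identically distributed sample from the population with $S_i=s$. The expectation and the probability limit of the FEw estimator then both equal

$$E[\Delta_i\mid S_i=1]+E[\bar Y_{i1}(0)-\bar Y_{i0}\mid S_i=1]-E[\bar Y_{i1}(0)-\bar Y_{i0}\mid S_i=0].$$

Under parallel trends the last two terms cancel, leaving the cluster-average treatment effect on the treated. $\blacksquare$
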